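# Convergence rates of the method of shortest residuals with constant stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For functions bounded below with $L$-Lipschitz gradient, the Fletcher–Reeves version of the method of shortest residuals is known to give $\liminf\|g_k\|=0$ for every constant stepsize $\eta<2/L$. We show that it has the rates of steepest descent on only part of this interval. Our upper bounds assume a restart whenever the gradient and the previous direction are nearly collinear; without it, no uniform rate exists. On strongly convex functions, convergence is linear for $\eta\le 1/L$, and for larger $\eta$ the error is $O(k^{-a})$ with $a=(2-\eta L)/(2\eta L-2)$. On convex functions with bounded level sets, the error is $O(1/k)$ for $\eta<4/(3L)$ and $O(k^{-a})$ for $\eta>4/(3L)$. The exponent and both thresholds are exact for every restart tolerance of at most $45^\circ$. Finally, for every constant stepsize we construct a coercive nonconvex function on which the unrestarted method has a nonstationary cluster point.

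**Keywords:** unconstrained optimization; conjugate gradient method; method of shortest residuals; constant stepsize; rate of convergence

**AMS Classifications:** 65K05; 90C25; 90C30

## 1. Introduction

This paper concerns the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $\nabla f$ has Lipschitz constant $L$. Write $g_k=\nabla f(x_k)$. With a constant stepsize $\eta>0$, the Fletcher–Reeves version of the method of shortest residuals (FRSR) is

$$x_{k+1}=x_k+\eta d_k,\qquad d_1=-g_1, \tag{2}$$

$$d_k=-(1-\lambda_k)g_k+\lambda_kd_{k-1},\qquad \lambda_k=\frac{\|g_k\|^2+g_k^Td_{k-1}}{\|g_k+d_{k-1}\|^2}\quad(k\ge2). \tag{3}$$

Thus $-d_k$ is the shortest vector on the line through $g_k$ and $-d_{k-1}$.

The method is due to Hestenes [7] and is related to the conjugate subgradient methods of Lemaréchal [8] and Wolfe [16]. Its versions with line searches were analysed by Pytlak [9], Dai and Yuan [3], and Pytlak and Tarnawski [10]. The closest work to ours is that of Dai [2, Theorem 3.2]. He proved that $\liminf\|g_k\|=0$ if $f$ is bounded below, $0<\eta<2/L$, and the directions are well defined and nonzero. For the Polak–Ribière–Polyak version he obtained $\lim\|g_k\|=0$.

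The interval $(0,2/L)$ is also that of steepest descent. Throughout it, steepest descent is linearly convergent on strongly convex functions, has error $O(1/k)$ on convex functions, and gives $g_k\to0$ on nonconvex functions bounded below; see [5,11]. We ask which of these properties FRSR shares, and for which stepsizes. Rate estimates exist for the standard conjugate gradient recurrence with exact line searches [4] and, under further hypotheses, with constant stepsizes [14]. We know of none for (2)–(3).

Formula (3) breaks down when $g_k$ and $d_{k-1}$ are collinear, and near-collinearity rules out any uniform rate (Remark 3.3). We therefore use a test of the kind found in [3]:

$$d_k=-g_k\quad\text{if}\quad |g_k^Td_{k-1}|>b\,\|g_k\|\,\|d_{k-1}\|. \tag{4}$$

We call the resulting method FRSR($b$), so that FRSR(1) is the method of [2]. Put

$$\mu=\eta L,\qquad a(\mu)=\frac{2-\mu}{2(\mu-1)}\quad(1<\mu<2). \tag{5}$$

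In Section 2 we prove the following bounds on $f(x_k)-\min f$, for every $b<1$ and in every dimension.

| Stepsize | Strongly convex | Convex, bounded level set |
|---|---|---|
| $0<\mu\le1$ | linear | $O(k^{-1})$ |
| $1<\mu<4/3$ | $O(k^{-a(\mu)})$ | $O(k^{-1})$ |
| $\mu=4/3$ | $O(k^{-1})$ | $O(k^{-1}\log^3k)$ |
| $4/3<\mu<2$ | $O(k^{-a(\mu)})$ | $O(k^{-a(\mu)})$ |

In Section 3 we show that every power of $k$ in the table is best possible when $1/\sqrt2\le b<1$. For instance, at $\mu=1.9$, the largest value tested in [2], the error can decay like $k^{-1/18}$ on a function with condition number 3. We also show that FRSR(1) is sublinear from almost every starting point on every quadratic whose eigenvalues lie in $(1/\eta,2/\eta)$ and are not all equal. In Section 4 we show that the lower limit in Dai's theorem cannot be replaced by a limit, however small the stepsize. Section 5 contains some further remarks.

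## 2. Rates of FRSR with constant stepsizes

Throughout this section we work under the following hypotheses.

**Assumption 2.1** (1) *The function $f$ is convex, has a minimizer $x^*$, and has an $L$-Lipschitz gradient. The number $m\in[0,L)$ is such that $f-\frac m2\|\cdot\|^2$ is convex.* (2) *The iterates are generated by FRSR($b$), with $0<b<1$ and $0<\mu<2$.*

The method stops if $g_k=0$, so we consider only indices with $g_k\neq0$. In this section $c$ and $C$ denote positive constants that depend only on $\mu$ and $b$.

In all proofs we replace $f$ by $\eta\,(f(x^*+\cdot)-f(x^*))$. Then $\eta=1$, $x^*=0$ and $f(x^*)=0$. The constants $L$ and $m$ become $\mu$ and $\ell=\eta m$. The lemmas are stated in this normalization. We write

$$f_k=f(x_k),\qquad p_k=-d_k,\qquad \gamma=\tfrac12\sqrt{1-b^2}.$$

Both (3) and (4) give $g_k^Tp_k=\|p_k\|^2$. Define $t_k$ and $q_k$ by

$$g_{k+1}=(1-t_k)p_k+q_k,\qquad q_k^Tp_k=0. \tag{6}$$

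Since $t_k\|p_k\|^2=(g_k-g_{k+1})^T(x_k-x_{k+1})$, we have $0\le t_k\le\mu$.

**Lemma 2.2** *If $d_{k+1}$ is not a restart, then*

$$\frac{p_{k+1}}{\|p_{k+1}\|^2}=\frac{p_k}{\|p_k\|^2}+\frac{t_kq_k}{\|q_k\|^2},\qquad \frac1{\|p_{k+1}\|^2}=\frac1{\|p_k\|^2}+\frac{t_k^2}{\|q_k\|^2}, \tag{7}$$

$$\|q_k\|\ge2\gamma\|g_{k+1}\|,\qquad \|p_{k+1}\|\ge\gamma\min\{\|p_k\|,\|g_{k+1}\|\}. \tag{8}$$

*Proof* By (4), the sine of the angle between $p_k$ and $g_{k+1}$ is at least $2\gamma$. This gives the first part of (8). Computing the area of the triangle with vertices $0,p_k,g_{k+1}$ in two ways gives

$$\|p_{k+1}\|\,\|g_{k+1}-p_k\|\ge2\gamma\|p_k\|\,\|g_{k+1}\|.$$

The second part follows, because $\|g_{k+1}-p_k\|\le2\max\{\|p_k\|,\|g_{k+1}\|\}$.

Let $u$ be the right-hand side of the first identity in (7). It lies in the plane spanned by $p_k$ and $g_{k+1}$, and $u^Tp_k=u^Tg_{k+1}=1$. The shortest vector on the line through these two points is therefore $u/\|u\|^2$. This proves the first identity, and taking norms proves the second. ■

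The proof of (7) uses only $q_k\ne0$, so (7) also holds for FRSR(1) as long as there is no breakdown.

We use the following consequence of [13, Theorem 4]. For all $x,y$, with $\Delta=\nabla f(y)-\nabla f(x)$,

$$f(y)\ge f(x)+\nabla f(x)^T(y-x)+\frac{\|\Delta\|^2}{2\mu}+\frac\ell2\Big\|y-x-\frac\Delta\mu\Big\|^2. \tag{9}$$

Applying it to $x_k$ and $0$, in both orders, gives

$$f_k\ge\frac{\|g_k\|^2}{2\mu},\qquad g_k^Tx_k\ge f_k+\frac{\|g_k\|^2}{2\mu}+\frac\ell2\Big\|x_k-\frac{g_k}\mu\Big\|^2. \tag{10}$$

In particular $\|g_k\|\ge f_k/\|x_k\|$. Taking $y=x_k$ and $x=x_{k+1}$, and keeping only the components along $p_k$, gives

$$\frac{f_k-f_{k+1}}{\|p_k\|^2}\ge1-t_k+\frac{t_k^2}{2\mu}+\frac\ell2\Big(1-\frac{t_k}\mu\Big)^2\ge1-\frac\mu2. \tag{11}$$

Hence

$$f_{k+1}\le\Big(1-\frac{1-\mu/2}{\Lambda_k}\Big)f_k,\qquad\text{where }\ \Lambda_k=\frac{f_k}{\|p_k\|^2}. \tag{12}$$

The rate thus depends on how fast $\Lambda_k$ can grow. To control it we use the corrected quantity

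$$V_k=\frac{f_k-\nu\,p_k^Tx_k}{\|p_k\|^2},$$

where $\nu\in(0,3]$ is a parameter. Cross terms between position and velocity are familiar from the analysis of inertial methods with vanishing damping [1,12].

Given $\varepsilon\in(0,\frac12]$, we call the index $k+1$ *short* if $d_{k+1}$ is not a restart and

$$3\|p_k\|\,\|x_{k+1}\|\le\varepsilon f_{k+1}. \tag{13}$$

The index 1 is not short.

**Lemma 2.3** *Suppose that Assumption 2.1 holds and that $k+1$ is short.*

(i) *If $\nu=\mu+\varepsilon$, then $V_{k+1}-V_k\le\mu-1+\varepsilon$.*

(ii) *If $\mu=\nu=1$, $\ell>0$ and $\varepsilon=\gamma\ell$, then $V_{k+1}\le V_k$.*

*Proof* Write $p,q,t$ for $p_k,q_k,t_k$, and $x,g$ for $x_{k+1},g_{k+1}$. From (6), (7) and $x=x_k-p$ we get

$$V_{k+1}-V_k=\nu+\frac{f_{k+1}-f_k}{\|p\|^2}+\frac{tB}{\|q\|^2},\qquad B=tf_{k+1}-\nu g^Tx+\nu(1-t)p^Tx. \tag{14}$$

(i) Since $|1-t|\le1$ and $\nu\le3$, condition (13) bounds the last term of $B$ by $\varepsilon f_{k+1}$. The two inequalities in (10) then give

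$$B\le-(\mu-t)f_{k+1}-\tfrac12\|g\|^2\le-\Big(1-\frac t{2\mu}\Big)\|g\|^2.$$

As $\|g\|\ge\|q\|$, we have $tB/\|q\|^2\le-t+t^2/(2\mu)$. By (11), $(f_{k+1}-f_k)/\|p\|^2\le-1+t-t^2/(2\mu)$. The terms in $t$ cancel in (14), which leaves $\nu-1$.

(ii) Put $y=x-g$, so that $p^Tx=p^Ty+(1-t)\|p\|^2$. By (10), completing the square in $y$, and $\ell\le1$,

$$\begin{aligned}B&\le-\Big(1-\frac t2\Big)\|g\|^2-\frac\ell2\|y\|^2+(1-t)p^Ty+(1-t)^2\|p\|^2\\&\le-\Big(1-\frac t2\Big)\|g\|^2+\frac3{2\ell}(1-t)^2\|p\|^2.\end{aligned}$$

By (13) and (8), $\|p\|\le\varepsilon\|g\|/3\le\ell\|q\|/6$. Using (11) with its term in $\ell$, we obtain

$$V_{k+1}-V_k\le(1-t)^2\Big(-\frac\ell2+\frac\ell{24}\Big)\le0.\qquad■$$

The threshold $\mu=1$ is already visible in part (i). At indices that are not short, the restart test bounds $V_k$ directly.

**Lemma 2.4** *Suppose that Assumption 2.1 holds. Fix $k$, and let $H\ge\|x_j\|^2/f_j$ for all $j\le k$. Then, for every $\varepsilon\in(0,\frac12]$,*

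$$\Lambda_k\le\frac{(\mu-1+\varepsilon)_+}{1-\varepsilon}\,k+\frac{36H}{\gamma^2\varepsilon^2}, \tag{15}$$

*where $s_+=\max\{s,0\}$. In particular, if $k\ge8H$, then*

$$\Lambda_k\le k\big[(\mu-1)_++C(H/k)^{1/3}\big]. \tag{16}$$

*Proof* Take $\nu=\mu+\varepsilon$, and let $j\le k$ be the last index that is not short. Either $p_j=g_j$, or $\|p_{j-1}\|>\varepsilon f_j/(3\|x_j\|)$. In both cases (8) and $\|g_j\|\ge f_j/\|x_j\|$ give

$$\|p_j\|\ge\frac{\gamma\varepsilon f_j}{3\|x_j\|}.$$

Therefore

$$\max\{\Lambda_j,V_j\}\le\frac{f_j}{\|p_j\|^2}+\frac{3\|x_j\|}{\|p_j\|}\le\frac{18H}{\gamma^2\varepsilon^2}.$$

This proves (15) if $j=k$. If $j<k$, then $k$ is short and $\|p_k\|\le\|p_{k-1}\|$, so (13) gives $(1-\varepsilon)\Lambda_k\le V_k$. Lemma 2.3(i) gives

$$V_k\le V_j+(\mu-1+\varepsilon)(k-j),$$

and (15) follows.

The coefficient of $k$ in (15) is at most $(\mu-1)_++4\varepsilon$. Choosing $\varepsilon=(H/k)^{1/3}$ gives (16). ■

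We can now prove the two columns of the table. Let $e_k=f(x_k)-f(x^*)$ for the original function.

**Theorem 2.5** *Suppose that Assumption 2.1 holds with $m>0$, and let $\kappa=L/m$. Then, for all $k\ge1$:*

(i) *if $\mu<1$, then $e_{k+1}\le(1-c/\kappa)\,e_k$;*

(ii) *if $\mu=1$, then $e_{k+1}\le(1-c/\kappa^3)\,e_k$;*

(iii) *if $1<\mu<2$, then $e_k\le C(\kappa/k)^{a(\mu)}e_1$.*

*Proof* By strong convexity we may take $H=2/\ell=2\kappa/\mu$ for every $k$.

(i) With $\varepsilon=(1-\mu)/2$, (15) gives $\Lambda_k\le C\kappa$. Now apply (12).

(ii) Repeat the proof of (15) with $\nu=1$ and $\varepsilon=\gamma\ell$, using Lemma 2.3(ii). This gives $\Lambda_k\le72/(\gamma^4\ell^3)$, and (12) applies again.

(iii) Put $a=a(\mu)$ and $k_0=\lceil8H\rceil\le17\kappa$. For $j\ge k_0$, (16) and the inequality $1/(1+s)\ge1-s$ give

$$\frac{1-\mu/2}{\Lambda_j}\ge\frac aj-\frac Cj\Big(\frac Hj\Big)^{1/3}. \tag{17}$$

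The sum of the last terms over $j\ge k_0$ is at most $C$. Hence (12) yields $f_k\le C(k_0/k)^af_{k_0}$ for $k\ge k_0$. The claim follows for all $k$, since $f_k$ is decreasing. ■

**Theorem 2.6** *Suppose that Assumption 2.1 holds, and that $\|x-x^*\|\le R$ whenever $f(x)\le f(x_1)$. Then, for all $k\ge1$,*

$$e_k\le CLR^2\times\begin{cases}k^{-1},&0<\mu<4/3,\\ k^{-1}\log^3(k+1),&\mu=4/3,\\ k^{-a(\mu)},&4/3<\mu<2.\end{cases}$$

*Proof* At the index $k$ we may take $H=R^2/f_k$. Put $G_k=kf_k/R^2=k/H$. Then $G_1\le\mu/2<1$, and by (12),

$$G_{k+1}\le G_k\Big(1+\frac1k-\frac{1-\mu/2}{\Lambda_k}\Big). \tag{18}$$

Suppose first that $\mu<4/3$. Then $(\mu-1)_+<1-\mu/2$. By (16), there is a constant $\bar G\ge8$ such that $G_k\ge\bar G$ implies $\Lambda_k\le(1-\mu/2)k$, and hence $G_{k+1}\le G_k$. Since always $G_{k+1}\le2G_k$, we have $G_k\le2\bar G$ for all $k$.

Now suppose that $\mu\ge4/3$, so that $a=a(\mu)\le1$. Put $z_k=G_k^{1/3}$. If $z_k\ge2$, then (17) holds with $j=k$ and the present $H$. Taking cube roots in (18) gives

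$$z_{k+1}\le\Big(1+\frac{1-a}{3k}\Big)z_k+\frac Ck.$$

This also holds if $z_k<2$, because then (18) gives $z_{k+1}\le z_k+1/k$.

If $a=1$, summation gives $z_k\le C\log(k+1)$. If $a<1$, the sequence $z_k+3C/(1-a)$ grows by a factor of at most $1+(1-a)/(3k)$ at step $k$, so $z_k\le Ck^{(1-a)/3}$. Since $e_k=LR^2G_k/(\mu k)$, the proof is complete. ■

## 3. Sharpness of the rates

The slow runs can be computed from a scalar recurrence. Define

$$\tau_k=\frac{\|g_k-p_k\|}{\|p_k\|},\qquad\sigma_k=\frac{\|q_k\|}{\|p_k\|}.$$

Since $g_k-p_k$ is orthogonal to $p_k$, we have $\|g_k\|^2=(1+\tau_k^2)\|p_k\|^2$. If $d_{k+1}$ is not a restart and $q_k\ne0$, then (6) and (7) give

$$1+\tau_{k+1}^2=\big((1-t_k)^2+\sigma_k^2\big)\big(1+t_k^2/\sigma_k^2\big),$$

that is,

$$\tau_{k+1}=\Big|\sigma_k+\frac{t_k(t_k-1)}{\sigma_k}\Big|. \tag{19}$$

**Theorem 3.1** *Let $1<\mu<2$ and $1/\sqrt2\le b\le1$. The function*

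$$f(\xi,\zeta)=\frac L2(\xi^2+\zeta^2)-\frac L3\Big(\xi-\frac{3-\mu}2\Big)_+^2 \tag{20}$$

*is $L/3$-strongly convex and has an $L$-Lipschitz gradient. For every $x_1$ in a neighbourhood of $(\mu,\frac12)$, FRSR($b$) neither restarts nor breaks down, and $k^{a(\mu)}e_k$ tends to a finite positive limit.*

*Proof* The function is continuously differentiable, and its Hessian is piecewise constant with eigenvalues $L$ or $L/3$. Its minimizer is $0$.

Normalize as before, and take $x_1=(\mu,\frac12)$. Then

$$p_1=g_1=\mu\,(1,\tfrac12),\qquad x_2=(0,\tfrac{1-\mu}2),\qquad g_2=\mu x_2.$$

The cosine tested in (4) is $1/\sqrt5<b$, so $d_2$ is not a restart. The line through $p_1$ and $g_2$ has direction $(1,\mu/2)$. The number $\tau_2$ is the ratio of the components of $g_2$ along and across this line, so $\tau_2=\mu/2$. Thus

$$\|x_2\|<\frac{3-\mu}2,\qquad\tau_2>\mu-1. \tag{21}$$

These strict inequalities, and the absence of a restart, persist for nearby $x_1$.

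By (21) and convexity, the level set $\{f\le f_2\}$ is a disc on which $f=\frac\mu2\|x\|^2$. The iterates stay in it by (11). Hence, for $k\ge2$, we have $g_{k+1}=g_k-\mu p_k$, $t_k=\mu$ and $\sigma_k=\tau_k$.

If $\tau_k>\mu-1$, then $q_k\ne0$, and the cosine tested at the index $k+1$ is

$$\frac{\mu-1}{\sqrt{(\mu-1)^2+\tau_k^2}}<\frac1{\sqrt2}.$$

So there is no restart, and (19) gives

$$\tau_{k+1}=\tau_k+\frac{\mu(\mu-1)}{\tau_k}>\tau_k.$$

By induction this holds for all $k\ge2$. Squaring shows first that $\tau_k^2\ge2\mu(\mu-1)(k-2)$, and then that $\tau_k^2=2\mu(\mu-1)k+O(\log k)$. Consequently

$$\frac{f_{k+1}}{f_k}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}=1-\frac{\mu(2-\mu)}{1+\tau_k^2}=1-\frac{a(\mu)}k+O\Big(\frac{\log k}{k^2}\Big).$$

All these ratios are positive, and multiplying them proves the theorem. ■

The slowdown in this example is not caused by near-collinearity, since $g_{k+1}$ and $d_k$ become orthogonal. At $\mu=3/2$, steepest descent at least halves the distance to the minimizer of (20) at every step, whereas the error of FRSR is of order $k^{-1/2}$.

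The remaining power in the table is $k^{-1}$. For $n=1$ and $b<1$ every step is a restart, so FRSR($b$) is steepest descent. As in [5], the Huber function with slope $LR/(2\mu k+1)$ and the starting point $R$ give $e_{k+1}=LR^2/(4\mu k+2)$.

Thus, for $1/\sqrt2\le b<1$, convergence is linear on all strongly convex functions if and only if $\eta\le1/L$. On convex functions with bounded level sets, the worst-case exponent is $1$ for $\mu\le4/3$ and $a(\mu)<1$ for $\mu>4/3$.

Next we show that, for the method of [2], sublinear convergence is the typical behaviour on a whole class of quadratics.

**Theorem 3.2** *Let $f(x)=\frac12x^TAx$, where $A$ is symmetric with extreme eigenvalues $m$ and $L$, and $1<\eta m<\eta L<2$. For almost every $x_1$, FRSR(1) never breaks down. For every run without breakdown there are $c_1,c_2>0$ such that*

$$c_1k^{-a(\eta m)}\le f(x_k)\le c_2k^{-a(\eta L)}\qquad\text{for all }k\ge1.$$

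*Proof* After normalization, the spectrum of $A$ lies in $[\ell,\mu]\subset(1,2)$. So does $t_k=p_k^TAp_k/\|p_k\|^2$. Put

$$E_k=\frac{(g_k-p_k)^TA^{-1}(g_k-p_k)}{\|p_k\|^2},\qquad v=g_{k+1}-p_k,\qquad h=\frac{\|v\|^2}{v^TA^{-1}v}\in[\ell,\mu].$$

We have $v=(g_k-p_k)-Ap_k=q_k-t_kp_k$ and $(g_k-p_k)^Tp_k=0$. Evaluating $v^TA^{-1}v$ in two ways gives

$$E_k+t_k=(\sigma_k^2+t_k^2)/h. \tag{22}$$

If $\sigma_k\ne0$, then $E_{k+1}=\tau_{k+1}^2/h$, because $g_{k+1}-p_{k+1}$ is parallel to $v$. By (19) and (22),

$$E_{k+1}-E_k\ge t_k-\frac{t_k(2-t_k)}h\ge2(\ell-1). \tag{23}$$

Consider a run without breakdown. By (23), $E_k\ge2(\ell-1)(k-1)$. The triangle inequality in the norm defined by $A^{-1}$ gives $\sqrt{2\Lambda_k}\ge\sqrt{E_k}-1$. Therefore

$$\frac{f_{k+1}}{f_k}=1-\frac{1-t_k/2}{\Lambda_k}\ge1-\frac{a(\ell)}k-O(k^{-3/2}).$$

As every $f_k$ is positive, the lower bound follows.

By (22), $\sigma_k\to\infty$. The cosines tested in (4) are thus all less than 1 and tend to 0. Hence the run is also a run of FRSR($b$) for some $b<1$, and Theorem 2.5(iii) gives the upper bound.

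It remains to show that breakdown is exceptional. By (22), $\sigma_k=0$ forces $E_k=t_k(t_k-h)/h<2$. Choose $x_1$ close to an eigenvector without being one. Then $\sigma_1$ is small and nonzero, so $E_2>2$ by (19). By (23), this run never breaks down. Each $q_k$ is therefore a rational function of $x_1$ that is not identically zero. The union of the zero sets of these functions has measure zero. ■

**Remark 3.3** The uniform bounds of Section 2 fail for $b=1$, whatever the stepsize. Take a quadratic in two variables with eigenvalues $0<m<L$, where $\eta m\ne1$. Let $x_1$ tend to an eigenvector for $m$ through points that are not eigenvectors. Then $t_1\to\ell$ and $0\ne q_1\to0$, so $p_2\to0$ by (7), while $g_2$ has a nonzero limit. Since $\|p_k\|$ is nonincreasing, induction shows that for each fixed $k$ there is eventually no breakdown up to the index $k$, and $x_k-x_2\to0$. Hence $e_k/e_1\to(1-\eta m)^2$ for every $k\ge2$.

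## 4. A nonconvex example

We now turn to the third property of steepest descent, namely $g_k\to0$.

**Theorem 4.1** *For all $\eta,L>0$ there are a coercive function $f$ on $R^3$ with $L$-Lipschitz gradient and a starting point such that FRSR(1) never breaks down, and its iterates are bounded and have a nonstationary cluster point.*

We use the Whitney–Glaeser extension theorem [6,15] in the following form. Suppose that points $x_k\in R^2$, numbers $f_k$ and vectors $g_k$ satisfy, for all $k$ and $l$,

$$\|g_l-g_k\|\le M\|x_l-x_k\|,\qquad|f_l-f_k-g_k^T(x_l-x_k)|\le M\|x_l-x_k\|^2. \tag{24}$$

Then there is a function $F$ on $R^2$ with $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$ whose gradient is $C_0M$-Lipschitz. Here $C_0$ is an absolute constant.

The idea is to steer the iterates along a square spiral in a plane. On the straight parts $t_k=0$, so by (7) the method ignores any gradient component normal to the plane.

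*Proof* By scaling, it suffices to take $\eta=1$ and make the Lipschitz constant arbitrarily small. Identify $R^2$ with the complex plane. Fix an integer $N\ge2$, and put

$$\delta=\frac\pi{2N},\qquad r=\cos^N\delta,\qquad h_j=1+r^{j/2},\qquad w_j=\mathrm i^j(h_j+\mathrm ih_{j+1})\quad(j\ge0).$$

*The path.* For $j\ge1$, the segment $S_j=[w_{j-1},w_j]$ lies on the line $\operatorname{Re}(\mathrm i^{-j}x)=h_j$. It has direction $\mathrm i^{j+1}$ and length between 2 and 4. Every $w_l$ with $l>j$ satisfies $\operatorname{Re}(\mathrm i^{-j}w_l)\le h_{j+4}$. Hence

$$\operatorname{dist}(S_j,S_{j'})\ge(1-r^2)r^{j/2}\qquad(j'\ge j+2). \tag{25}$$

Let $\rho>0$ be small, depending on $N$. Set $x_1=w_0$ and $x_{k+1}=x_k+d_k$, where the steps are grouped into stages $j=1,2,\dots$.

- Stage $j$ begins with a straight part, made of steps equal to $\rho r^j\mathrm i^{j+1}$.
- The step is then multiplied $N$ times in succession by $e^{\mathrm i\delta}\cos\delta$. The first $N-1$ resulting steps form the turn of stage $j$, and the last is the first step of stage $j+1$.
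- The number of steps in the straight part is chosen so that stage $j+1$ begins within $\rho r^j$ of the line containing $S_{j+1}$.

There is then a constant $K$, depending only on $N$, such that stage $j$ lies within $K\rho r^j$ of $S_j$, and its turn lies within $K\rho r^j$ of $w_j$. For small $\rho$, each straight part has length at least 1 and each stage has length at most 5.

*The data.* Define

$$g_1=-d_1,\qquad g_k=-(1+\mathrm i\delta)d_k\quad(k\ge2),\qquad f_k=\sum_{l\ge k}\|d_l\|^2.$$

We have $d_k=d_{k+1}$ or $d_k=(1-\mathrm i\tan\delta)d_{k+1}$. So $-d_k$ and $g_{k+1}$ are distinct points of the line through $-d_{k+1}$ orthogonal to $d_{k+1}$. Thus the data satisfy (2)–(3) without breakdown.

*Verification of (24) with $M=8\delta$.* For every $k$,

$$\|g_{k+1}-g_k\|\le2\delta\|d_k\|,\qquad f_{k+1}-f_k=g_k^Td_k.$$

Let $s$ be the length of the path between $x_k$ and $x_l$. Summing these relations bounds the left-hand sides of (24) by $2\delta s$ and $2\delta s^2$.

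Suppose that the two points belong to the same stage or to consecutive stages. If the steps between them lie in one closed quadrant, then $s\le\sqrt2\|x_l-x_k\|$. Otherwise the path contains a whole straight part, and its steps lie in one quadrant apart from a final portion of length at most $N\rho$. In either case $s\le2\|x_l-x_k\|$ for small $\rho$, and (24) holds.

Suppose instead that one point belongs to stage $j$ and the other to a stage $j'\ge j+2$. By (25), for small $\rho$,

$$\|x_l-x_k\|\ge\tfrac12(1-r^2)r^{j/2}.$$

Each of $f_k$, $f_l$, $\|g_k\|$ and $\|g_l\|$ is at most $5\rho r^j/(1-r)$. So (24) holds for small $\rho$, uniformly in $j$. Let $F$ be the resulting extension.

*The third variable.* Fix a smooth function $\chi$ on $R^3$, supported in the ball of radius $\frac12$ about $\bar x=(1,0,0)$, with $\chi(\bar x)=1$. Let $D$ be the ball of radius 4 about the origin, and set

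$$f(x,z)=F(x)+\delta z\chi(x,z)+8C_0\delta\operatorname{dist}\big((x,z),D\big)^2.$$

This function is coercive, because $F(x)\ge F(0)+\nabla F(0)^Tx-4C_0\delta\|x\|^2$. The Lipschitz constant of $\nabla f$ is at most an absolute constant times $\delta$, so it is as small as required when $N$ is large.

The points $(x_k,0)$ lie in $D$, and

$$\nabla f(x_k,0)=\big(g_k,\ \delta\chi(x_k,0)\big).$$

Every corner $w_j$ is at distance more than 1 from $\bar x$. Hence $\chi$ vanishes at the starting point and at every point where the step changes. At any other point $(x_{k+1},0)$, the gradient is $(-d_k,0)$ plus a nonzero vector orthogonal to it, so (3) returns $(d_k,0)$. Therefore FRSR(1) applied to $f$ generates exactly the points $(x_k,0)$.

Finally, the sides $S_{4j}$ approach $\bar x$ and the steps tend to zero, so $\bar x$ is a cluster point. The third component of $\nabla f(\bar x)$ is $\delta\ne0$. ■

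## 5. Discussion

FRSR and steepest descent converge on the same interval of constant stepsizes, but their guarantees differ. For the restart tolerances covered by Theorem 3.1, FRSR loses linear convergence above $1/L$ and the rate $O(1/k)$ above $4/(3L)$. Both thresholds come from comparing the growth rate $\mu-1$ of $\Lambda_k$, first with zero and then with the descent coefficient $1-\mu/2$. Theorems 3.1 and 3.2 use at least two directions with curvature above $1/\eta$. The Hilbert matrix tested in [2] has at most one, so they do not conflict with the good performance reported there for large stepsizes.

The proofs in Section 2 allow further restarts at arbitrary indices, which has two consequences.

First, they cover the variant with $0\le\lambda_k\le1$ used in [9,16], when combined with (4). Indeed $1-\lambda_{k+1}=t_k/(t_k^2+\sigma_k^2)$ is nonnegative for convex $f$, and truncating $\lambda_{k+1}$ at zero is a restart. The runs in Theorems 3.1, 3.2 and 4.1 already satisfy this restriction.

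Second, if a restart is made at least once every $N$ steps, then $k-j<N$ in the proof of Lemma 2.4. On strongly convex functions this gives
$$e_{k+1}\le\Big(1-\frac{c}{N+\kappa}\Big)e_k$$
for every $\eta<2/L$. Thus periodic restarts remove the slowdown, while the collinearity test alone does not.

Two points remain open. We do not know whether a logarithmic factor is needed in Theorem 2.6 at $\eta=4/(3L)$. We also have not shown that the exponent $a(\mu)$ is attained for all $\mu$ when $b<1/\sqrt2$.
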